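**ITERATIVE PENALTY METHODS WITHOUT THE RIESZ MAP: THE SHARP COST OF A LIPSCHITZ PERTURBATION IN HILBERT SPACE**

Claude

*Autonomous unpublished manuscript*

We study penalized equations with an operator $A+B$, where $A$ and $A+B$ are strongly monotone and $B$ is Lipschitz-continuous. We count the evaluations of $B$ needed by methods that solve equations with $A$ but use neither adjoints nor the Riesz map of the energy space. For Hilbert spaces we prove a lower bound and construct an iterative method that matches its order. If $B$ is monotone and its Lipschitz constant $\sigma$ exceeds the monotonicity constant $M$ of $A$, the worst-case cost per digit is of order $\exp(\pi\sigma/2M)$.

Let $V$ be a real reflexive Banach space densely embedded in a Hilbert space $W$, so that $V\subseteq W\subseteq V^*$. We write $\langle\cdot,\cdot\rangle$ for the duality, $(\cdot,\cdot)$ for the scalar product of $W$, and $\|\cdot\|$, $\|\cdot\|_W$, $\|\cdot\|_*$ for the three norms, with $\|\cdot\|_W\le c\|\cdot\|$. Let $K\subseteq V$ be a nonempty convex set closed in $W$, let $P$ be the projection of $W$ onto $K$, and put $\beta=I-P$. Given $\varepsilon>0$ and $f\in V^*$, consider the equation

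$$Au+Bu+\varepsilon^{-1}\beta(u)=f. \tag{1}$$

Here $A,B:V\to V^*$, the operator $A$ is radially continuous, and for all $v,v'\in V$

$$\begin{gathered}\langle Av-Av',v-v'\rangle\ge M\|v-v'\|^2,\qquad \|Bv-Bv'\|_*\le\sigma\|v-v'\|,\\ \langle (A+B)v-(A+B)v',v-v'\rangle\ge\varkappa\|v-v'\|^2.\end{gathered} \tag{2}$$

The constants are positive and $M-\sigma\le\varkappa\le M$. A radially continuous strongly monotone operator is a bijection of $V$ onto $V^*$ with Lipschitz inverse (the Browder–Minty theorem). So (1) has a unique solution $u$, and every initial element $u^0\in V$ satisfies

$$\|u-u^0\|\le\varkappa^{-1}\|r\|_*,\qquad r=f-Au^0-Bu^0-\varepsilon^{-1}\beta(u^0).$$

Kovtunenko [1, Theorems 1 and 2] proved that the iteration

$$Au^{n+1}+\varepsilon^{-1}u^{n+1}=f-Bu^n+\varepsilon^{-1}Pu^n \tag{3}$$

converges geometrically, with an explicit bound proportional to $\|r\|_*$, when $B=0$ and more generally when $\sigma<M$. Problem (1) is well posed without this restriction. We ask what it costs to remove it while keeping the operations of (3).

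Call an element *$n$-attainable* if it can be obtained from $f$ and $u^0$ by finitely many linear combinations and applications of

$$A,\qquad (A+\lambda I)^{-1}\ \ (\lambda\ge0),\qquad P,\qquad B,$$

with $B$ applied at most $n$ times. Here $I$ is the embedding $V\subseteq V^*$. The coefficients and the shifts $\lambda$ may depend on all the data in any way. This covers (3), its multistep and Anderson accelerations, and GMRES preconditioned by $A$ in any scalar product. The Riesz map $J:V\to V^*$ of a Hilbert space $V$ is not among the operations.

Define $\theta\in[0,1]$ and $\alpha=\pi\theta/2$ by $\sin\alpha=(M-\varkappa)/\sigma$. The answer is governed by the number

$$T=(M/\varkappa)^{1/\theta}\quad(\varkappa<M),\qquad T=\exp\frac{\pi\sigma}{2M}\quad(\varkappa=M). \tag{4}$$

Using principal branches, put

$$\Phi(s)=\frac{1-s^\theta}{\sin\alpha}\quad(\theta>0),\qquad \Phi(s)=-\frac2\pi\log s\quad(\theta=0),$$

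so that $\Phi(1/T)=\sigma/M$. Note that $\theta/\sin\alpha\le1$; for $\theta=0$ this ratio is read as $2/\pi$. Finally, put

$$\rho_*=\frac{T-1}{T+1},\qquad \gamma=-i\sigma e^{-i\alpha}.$$

Then $|\gamma|=\sigma$ and $\operatorname{Re}\gamma=\varkappa-M$.

**Lemma 1.** *For every $n\ge0$ there are points $w_1,\dots,w_N\in\mathbb C\setminus\{0,1\}$ with $\operatorname{Re}(-\gamma w_l)=M$ and positive weights $\omega_l$ of sum $1$ such that*

$$\sum_{l=1}^N\omega_l\Big|\frac1{1-w_l}-\sum_{k=1}^{n+1}a_kw_l^{-k}\Big|^2\ge\Big(\frac{\sigma\rho_*^{\,n+1}}{3\varkappa}\Big)^2\qquad\forall a_1,\dots,a_{n+1}\in\mathbb R,$$

*and the vectors $(w_l^{-k})_{l\le N}$, $1\le k\le n+1$, are linearly independent over $\mathbb R$.*

PROOF. Put $s=(1-\zeta)/(1+\zeta)$ and $w(\zeta)=M\sigma^{-1}\Phi(s)$. This function is univalent in the unit disk, $w(0)=0$, $w(\rho_*)=1$, and

$$(1-\rho_*^2)\,w'(\rho_*)=\frac{2\varkappa}{\sigma}\,\frac{\theta}{\sin\alpha}\le\frac{2\varkappa}{\sigma}.$$

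On the open half-circle where $s=it$, $t>0$, substitution gives $\operatorname{Re}(-\gamma w)=M$.

Let $e(w)=(1-w)^{-1}-\sum a_kw^{-k}$. Since $e(\infty)=0$, the function

$$\zeta^{n+1}\,\frac{\zeta-\rho_*}{1-\rho_*\zeta}\,e(w(\zeta))$$

is holomorphic in the disk and continuous in its closure. Its modulus equals $|e(w)|$ on the circle and is at least $\sigma\rho_*^{n+1}/(2\varkappa)$ at $\rho_*$. By subharmonicity, the mean of $|e(w)|^2$ against the Poisson measure of $\rho_*$ is at least $(\sigma\rho_*^{n+1}/2\varkappa)^2$. As the $a_k$ are real, we may replace this measure by twice its restriction to the above half-circle.

The $n+2$ functions $(1-w)^{-1},w^{-1},\dots,w^{-n-1}$ are bounded, continuous, and linearly independent there. Their real Gram matrix is therefore positive definite, and a sufficiently fine Riemann sum gives a Gram matrix that is at least $4/9$ of it in the sense of quadratic forms. Take the nodes and weights of that sum. The lemma is proved.

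**Theorem 1.** *Fix $M,\sigma,\varkappa$ as above, $\varepsilon>0$, $n\ge0$, and $u^0=0$.*

(a) *Let $V$ be any infinite-dimensional Hilbert space compactly embedded in $W$. There are bounded linear operators $A,B$ satisfying* (2), *a finite-dimensional subspace $K$, and $f\ne0$ such that every $n$-attainable $v\in V$ satisfies*

$$\|u-v\|\ge\frac1{3\varkappa}\Big(\frac{T-1}{T+1}\Big)^{n+1}\|r\|_*. \tag{5}$$

(b) *Let $K=W=\ell^2$, and let $c>0$ and $0\ne f\in W$ be given. Consider any deterministic algorithm that is not given the norm of $V$ and makes a bounded number of calls to $A$, $(A+\lambda I)^{-1}$, and $B$ at arbitrary points of $W$, at most $n$ of them to $B$. There are an equivalent Hilbert norm on $V=W$ with $\|\cdot\|_W\le c\|\cdot\|$ and bounded linear $A,B$ satisfying* (2) *for which the output $v$ satisfies* (5).

*If $\varkappa=M$, then $B$ can be taken skew-symmetric in both cases.*

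PROOF. We first build a finite-dimensional problem. Regard $Z=\mathbb C^N$ as a real space with the scalar product $[z,z']=\operatorname{Re}\sum\omega_lz_l\bar z'_l$. With $w=(w_l)$ from Lemma 1 and coordinatewise operations, put

$$A_0z=-\gamma wz,\qquad B_0z=\gamma z,\qquad f_0=(1,\dots,1),$$

$$Z_k=\operatorname{span}_{\mathbb R}\{\gamma^{-1}w^{-1},\dots,\gamma^{-1}w^{-k}\},\qquad 1\le k\le n+1.$$

Then $[A_0z,z]=M[z,z]$, $[B_0z,z]=(\varkappa-M)[z,z]$, the norm of $B_0$ is $\sigma$, and $[f_0,f_0]=1$. Moreover,

$$f_0\in A_0Z_1,\qquad B_0Z_k\subseteq A_0Z_{k+1}\quad(k\le n). \tag{6}$$

The solution of $(A_0+B_0)u=f_0$ is $\gamma^{-1}(1-w)^{-1}$. By Lemma 1, its distance from $Z_{n+1}$ is at least $\rho_*^{n+1}/(3\varkappa)$.

Next we introduce a second scalar product, chosen so that shifts of $A$ give nothing new. Take a basis $e_1,\dots,e_{2N}$ of $Z$ whose first $k$ vectors span $Z_k$ for $k\le n+1$, and such that

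$$[A_0e_l,e_k]=0\qquad(l<k). \tag{7}$$

The Gram–Schmidt process gives such a basis, because the form $[A_0\cdot,\cdot]$ is nondegenerate on every subspace. For positive numbers $d_k$, let $(\cdot,\cdot)$ be the scalar product in which the $e_k$ are orthogonal and $(e_k,e_k)=d_k$. Define $A_1,B_1,f_1$ by

$$(A_1z,\cdot)=[A_0z,\cdot],\qquad (B_1z,\cdot)=[B_0z,\cdot],\qquad (f_1,\cdot)=[f_0,\cdot].$$

By (6) and (7), for every choice of the $d_k$ and every $\lambda\ge0$,

$$f_1\in Z_1,\qquad (A_1+\lambda I)Z_k=Z_k\ \ (k\le n+1),\qquad B_1Z_k\subseteq Z_{k+1}\ \ (k\le n). \tag{8}$$

The middle relation is an equality because $A_1+\lambda I$ is injective.

Suppose that $Z$ is placed in $V$ so that $V$ induces $[\cdot,\cdot]$, $W$ induces $(\cdot,\cdot)$, and the orthogonal complement $Z'$ of $Z$ in $V$ is also $W$-orthogonal to $Z$. Put

$$A(z+z')=A_1z+MJz',\qquad B(z+z')=B_1z\qquad(z\in Z,\ z'\in Z'). \tag{9}$$

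These operators satisfy (2), and $B$ is skew-symmetric if $\varkappa=M$. If $f=f_1$ and $K\supseteq Z$, then $\|r\|_*=1$ and the element $u$ found above solves (1). Hence (5) holds for all $v\in Z_{n+1}+Z'$. By linearity, the same is true when $f$ is a multiple of $f_1$.

(a) We choose the $d_k$ so that such a placement exists in the given spaces. Let the spectrum of the matrix $([e_k,e_l])$ lie in $[\Gamma^{-1},\Gamma]$. Let $\Lambda_1(d)\ge\dots\ge\Lambda_{2N}(d)$ be the eigenvalues of $(\cdot,\cdot)$ relative to $[\cdot,\cdot]$. If $d_1\ge\dots\ge d_{2N}$, the minimax principle gives $\Gamma^{-1}\le d_k/\Lambda_k(d)\le\Gamma$.

By compactness, $V$ has an orthonormal basis that is orthogonal in $W$ and whose $W$-norms tend to zero. Select $2N$ of its vectors whose squared $W$-norms $\lambda_k$ satisfy $\lambda_{k+1}\le\Gamma^{-2}\lambda_k$. The continuous map

$$d\mapsto\big(\lambda_kd_k/\Lambda_k(d)\big)_{k\le 2N}$$

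sends the box $\prod_k[\Gamma^{-1}\lambda_k,\Gamma\lambda_k]$ into itself. At a Brouwer fixed point, $\Lambda_k(d)=\lambda_k$ for all $k$. Thus $Z$, with both scalar products, can be identified with the span of the selected vectors.

Take $K=Z$ and $f=f_1$. Then $P$ is the identity on $Z$, and by (8) every $n$-attainable element lies in $Z_{n+1}$. This gives (5).

(b) Take the $d_k$ so small that $(z,z)\le c^2[z,z]$. Every choice of mutually orthogonal directions for $e_1,\dots,e_{2N}$ in $W$ gives a placement as above: take for $Z'$ the complement of $Z$ in $W$, and put $\|z+z'\|^2=[z,z]+c^{-2}\|z'\|_W^2$. In this case $Jz'=c^{-2}z'$.

We choose the directions while the algorithm runs. Direct $e_1$ along $f$. At the $k$th call to $B$, choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to the arguments of all calls so far, including the present one. When the algorithm stops, choose the remaining directions orthogonal to the earlier ones, to all arguments, and to the output.

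An argument named when only $e_1,\dots,e_k$ have been chosen lies in $Z_k+Z'$, and its two components are already determined. By (8) and (9), the answer depends only on $e_1,\dots,e_k$ and, for a call to $B$, on $e_{k+1}$. So all answers can be given consistently with the final problem. The output lies in $Z_{n+1}+Z'$, and (5) follows. The theorem is proved.

REMARK 1. The restriction on the operations is essential. Let $B$ be monotone and $\sigma\ge M$. If equations with $A+\varepsilon^{-1}\beta+\lambda J$ may be solved, Tseng's method [2] needs only $O(\sigma/M)$ evaluations of $B$ per digit. Without $J$, the same order is reached for unconstrained linear problems with symmetric $A$ and skew-symmetric $B$ [3]. The lower bounds known to us for strongly monotone Lipschitz equations, such as [4], are likewise linear in the condition number. In contrast, for $\sigma=20M$ and $\varkappa=M$ we have $T>10^{13}$.

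We now construct a method that matches Theorem 1, for nonlinear $A$ and $B$ as well. Fix $\tau\in(0,1)$ and $j\in\{0,1\}$, put $\rho=\sqrt{1-\tau}$, and define weights by

$$\sum_{k\ge1}h_kz^k=\frac{\Phi(1-\rho^2z)}{\Phi(\tau)},\qquad \sum_{k\ge0}p_kz^k=\frac{\tau^2}{(1-\rho^2z)^2}.$$

Both sequences are nonnegative and have sum $1$. The $h_k$ are damped Grünwald–Letnikov weights; for $\theta=0$ they equal $(1-\tau)^k/(k\log\tau^{-1})$. Put $u^n=u^0$ for $n<0$, and for $n\ge1$ define

$$Au^n+\varepsilon^{-1}(u^n-Pu^{n-j})+\sum_{k\ge1}h_kBu^{n-k}=f-r\sum_{k\ge n}p_k,\qquad v^n=\sum_{k\ge0}p_ku^{n-k}. \tag{10}$$

The equation determines $u^n$ uniquely, and it also holds for $n=0$. Computing $v^n$ takes $n$ evaluations of $B$. For $j=1$ a step uses one inversion of $A+\varepsilon^{-1}I$ and one projection, as in (3). For $j=0$ a step is a penalized equation without $B$.

In the next two lemmas $\theta>0$. On the circle $|\zeta|=1$ introduce the functions

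$$\varphi=1-\rho\zeta,\qquad x=|\varphi|,\qquad y=\tau/x,$$

$$\Psi=\Big(\frac{x^2+b^2\tau^2}{x^2+b^2}\Big)^{\theta/2},\qquad g=\frac{1-\Psi}{\Psi-\tau^\theta},\qquad q=1+g,$$

where $b=(\cos\alpha)^{1/\theta}$. Then $\tau^\theta<\Psi\le1$ and $q\Psi=1+\tau^\theta g$. From $|1-\varphi|=\rho$ we get

$$x+y=2\cos(\arg\varphi)\le2,\qquad x\ge1-\rho\ge\tau/2. \tag{11}$$

**Lemma 2.** *On the unit circle,*

$$|\Psi-\varphi^\theta|^2\le\Psi\,(\Psi-\tau^\theta y/10)\sin^2\alpha.$$

PROOF. For $\theta=1$ we have $\Psi=1$ and the left-hand side is $1-xy$, so the claim follows from (11). Let $\theta<1$ and put

$$C=\cos\alpha,\qquad X=\frac{x^\theta}{\Psi}=\Big(\frac{x^2+b^2}{1+b^2y^2}\Big)^{\theta/2},$$

$$G(X)=X+C^2/X,\qquad D(t)=2\cos\big(\theta\arccos(t/2)\big).$$

By (11),

$$\sin^2\alpha-|1-\varphi^\theta/\Psi|^2=X\,\big(D(x+y)-G(X)\big). \tag{12}$$

We have $D(0)=2C$ and $D'(2\cos\psi)=\theta\sin\theta\psi/\sin\psi\ge\theta^2$. It suffices to prove

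$$G(X)\le D(x)+\theta^2y/2. \tag{13}$$

Indeed, (12) is then at least $\theta^2Xy/2\ge Xy\sin^2\alpha/5$, and $\Psi X=x^\theta\ge\tau^\theta/2$.

The function $G$ is convex, and $X$ lies between $X_-=C(1+y^2)^{-\theta/2}$ and $X_+=(x^2+b^2)^{\theta/2}$. So we check (13) at these two points. We use the function

$$E(t)=4\sinh^2\big(\tfrac14\log(1+t^2)\big)=(R-1)^2/R,\qquad R=\sqrt{1+t^2}.$$

The ratio $E(t)/t=t(R+1)^{-1}(1-R^{-1})$ increases. Hence $E(t)\le t/2$ for $t\le2$ and $E(t)\le3t/5$ for $t\le4$. By convexity of $\sinh$,

$$G(X_-)=2C+4C\sinh^2\big(\tfrac\theta4\log(1+y^2)\big)\le2C+\theta^2E(y)\le D(x)+\theta^2y/2.$$

At the other endpoint we show that $G(X_+)\le D(x)$. Write $x=2\cos\psi$ with $0\le\psi<\pi/2$. After squaring and subtracting $4C^2$, the inequality becomes

$$(X_+-C^2/X_+)^2\le S(\theta):=4\sin\big(\theta(\pi/2+\psi)\big)\sin\big(\theta(\pi/2-\psi)\big). \tag{14}$$

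Note that $S(1/2)=x$ and $S(1)=x^2$.

If $\theta\ge1/2$, concavity of $\log S$ gives $S(\theta)\ge x^{2\theta}$. The left-hand side of (14) is at most $X_+^2-C^2=(x^2+b^2)^\theta-b^{2\theta}\le x^{2\theta}$.

If $\theta\le1/2$, concavity of the sine gives $S(\theta)\ge4\theta^2x$. The number $b$ decreases in $\theta$, because $\log\cos$ is concave and vanishes at $0$. Thus $b\ge1/2$ and $x/b\le4$. The left-hand side of (14) equals

$$4C^2\sinh^2\big(\tfrac\theta2\log(1+x^2/b^2)\big)\le4\theta^2C^2E(x/b)\le4\theta^2x\cdot\frac{3C^2}{5b}.$$

It remains to see that $b/C^2\ge3/5$. For $\theta\le1/3$ we have $b\ge(\sqrt3/2)^3>3/5$. For $1/3\le\theta\le1/2$ we have $b/C^2=C^{1/\theta-2}\ge C>3/5$. The lemma is proved.

For a sequence $(z^n)$ in a real Hilbert space put

$$|z|_N^2=\sum_{n=1}^N\rho^{-2n}\|z^n-z^{n-1}\|^2,\qquad \hat z(\zeta)=\sum_{n\ge1}(z^n-z^{n-1})(\zeta/\rho)^n.$$

The sign $\int$ without a measure denotes the mean over the unit circle, so that $|z|_\infty^2=\int\|\hat z\|^2$. Bilinear forms are extended sesquilinearly to complexifications.

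**Lemma 3.** *Let $Q$ be a continuous quadratic form. If $|z|_\infty<\infty$ and $Q(z^n-z^k)\ge0$ for all $n,k\ge0$, then*

$$\int Q(\hat z)\ge0,\qquad\int g\,Q(\hat z)\ge0.$$

*Moreover, if $q_0$ is the value of $q$ at $\zeta=1$, then*

$$q_0y^2/4\le q\le q_0. \tag{15}$$

PROOF. The first inequality follows from Parseval's identity. For $\theta=1$ we have $g=0$ and the rest is clear, so let $\theta<1$.

As a function of $\lambda=x^2$, $\Psi$ is holomorphic off $(-\infty,0]$ and maps the upper half-plane into itself. Hence $g$ is holomorphic off $(-\infty,0]$, is nonnegative on $(0,\infty)$, has nonpositive imaginary part in the upper half-plane, and tends to $0$ at $+\infty$. Every function with these properties has a Stieltjes representation [5, Chapter 7]:

$$g=\int_{[0,\infty)}\frac{d\nu(s)}{x^2+s},\qquad\nu\ge0.$$

In particular, $q$ decreases and $x^2q$ increases with $x$. Together with (11), this gives (15).

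For each $s\ge0$ there is $t\in(0,\rho]$ with $x^2+s=(\rho/t)|1-t\zeta|^2$. So the $k$th Fourier coefficient of $(x^2+s)^{-1}$ is a fixed positive multiple of $t^{|k|}$. It therefore suffices to prove that, for every $N$,

$$\sum_{n,k=1}^Nt^{|n-k|}\rho^{-n-k}\,Q(z^n-z^{n-1},z^k-z^{k-1})\ge0,$$

where $Q(\cdot,\cdot)$ is the symmetric form of $Q$. For $n\le k$ the coefficient is $(t\rho)^{-n}(t/\rho)^k$. The first factor increases in $n$, and the second does not increase in $k$. Hence they can be written as $\sum_{l=1}^na_l$ and $\sum_{l'=k}^Na'_{l'}$ with $a_l,a'_{l'}\ge0$. The double sum then equals

$$\sum_{1\le l\le l'\le N}a_la'_{l'}\,Q(z^{l'}-z^{l-1})\ge0.$$

The lemma is proved.

**Theorem 2.** *Let $V$ be a Hilbert space and let* (2) *hold. Put*

$$m=\sigma/\Phi(\tau),\qquad\mu=c^2\varepsilon^{-1}(\rho^{-j}-1),$$

*and suppose that $m+\mu\le M$, as is the case for all small $\tau$. Then $\mu<\varkappa$, the sequences* (10) *converge strongly in $V$ to the solution $u$ of* (1), *and*

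$$\|u-v^n\|\le\frac{80}{\varkappa-\mu}\,(1-\tau)^{n/2}\,\|r\|_*. \tag{16}$$

*For $j=0$ we have $\mu=0$, and one may take $\tau=1/T$.*

PROOF. Since $m(1-\tau^\theta)=M-\varkappa$, we have

$$\varkappa-\mu=m\tau^\theta+(M-m-\mu)>0. \tag{17}$$

Assume until the last paragraph that $\theta>0$. For an arbitrary sequence $(u^n)$ in $V$ that is constant for $n\le0$, put

$$L^n=\varepsilon^{-1}(u^n-Pu^{n-j})+\sum_{k\ge1}h_kBu^{n-k}.$$

Under hats and inside $|\cdot|_N$, the letter $u$ stands for this sequence. The projection $P$ is nonexpansive in $W$, and $\sum h_k\rho^{-k}<\infty$. Hence $|L|_N\le\Lambda|u|_N$, with $\Lambda$ independent of $N$ and of the sequence.

We first prove an energy inequality: if $|u|_\infty$ and $|Au|_\infty$ are finite, then

$$\operatorname{Re}\int q\,\langle\widehat{Au}+t\hat L,\hat u\rangle\ge\frac{\varkappa-\mu}{20}\int qy\,\|\hat u\|^2\qquad(0\le t\le1). \tag{18}$$

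Apply Lemma 3 to the sequence $(u^n,Au^n,Bu^n,Pu^n)$. The three conditions (2) and the nonexpansiveness of $P$, written as quadratic inequalities, pass to the transforms after integration with weight $1$ or $g$. They therefore also hold with the weights $q=1+g$ and $q\Psi=1+\tau^\theta g$. This gives (18) for $t=0$. As (18) is affine in $t$, it remains to treat $t=1$.

We have

$$\hat L=\varepsilon^{-1}\big(\hat u-(\zeta/\rho)^j\widehat{Pu}\big)+\frac{1-\varphi^\theta}{1-\tau^\theta}\,\widehat{Bu},$$

and consequently

$$q(\widehat{Au}+\hat L)=\Big[\widehat{Au}+g(\widehat{Au}+\widehat{Bu})\Big]+q\,\frac{\Psi-\varphi^\theta}{1-\tau^\theta}\,\widehat{Bu}+\frac q\varepsilon\big(\hat u-(\zeta/\rho)^j\widehat{Pu}\big).$$

Pair each of the three terms with $\hat u$, integrate, and take real parts. The first contributes at least

$$\int(M+\varkappa g)\|\hat u\|^2=m\int q\Psi\|\hat u\|^2+(M-m)\int q\|\hat u\|^2.$$

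By Lemma 2 and the equality $\sin\alpha/(1-\tau^\theta)=m/\sigma$, the contribution of the second has modulus at most

$$\frac m2\int q\Big(\Psi\sigma^{-2}\|\widehat{Bu}\|_*^2+\big(\Psi-\tfrac{\tau^\theta y}{10}\big)\|\hat u\|^2\Big)\le m\int q\Psi\|\hat u\|^2-\frac{m\tau^\theta}{20}\int qy\|\hat u\|^2.$$

Since $\int q\|\widehat{Pu}\|_W^2\le\int q\|\hat u\|_W^2$, the third contributes at least

$$-\varepsilon^{-1}(\rho^{-j}-1)\int q\|\hat u\|_W^2\ge-\mu\int q\|\hat u\|^2.$$

Adding these bounds and using (17) and $y\le2$, we obtain (18).

Next we show that the iterates satisfy the finiteness assumption. The functions $q$ and $y$ are continuous and positive. So (18) gives a constant $\Gamma\ge1/M$ such that

$$|u|_\infty\le\Gamma|Au+tL|_\infty\quad\text{whenever }|u|_\infty,\ |Au|_\infty<\infty,\ \ 0\le t\le1. \tag{19}$$

We claim that, for every $t\in[0,1]$,

$$|u|_N\le\Gamma|Au+tL|_N\quad\text{for all sequences and all }N. \tag{20}$$

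For $t=0$ this follows from strong monotonicity. If (20) holds for $t$ and $|t'-t|\le(2\Gamma\Lambda)^{-1}$, then it holds for $t'\in[0,1]$ with $2\Gamma$ in place of $\Gamma$. To recover the constant, fix a sequence and $N$, and redefine $u^{N+1},u^{N+2},\dots$ successively so that $Au^n+t'L^n$ is constant for $n\ge N$. The Browder–Minty theorem allows this. For the new sequence, the bound with $2\Gamma$ shows that $|u|_\infty$ is finite, and hence so are $|L|_\infty$ and $|Au|_\infty$. Now (19) gives (20) for $t'$. Finitely many such steps reach $t=1$.

Let $(u^n)$ now be given by (10). The transform of the right-hand side of (10) is $\rho^{-1}\zeta\tau^2\varphi^{-2}r$, of norm $\rho^{-1}y^2\|r\|_*$. By (20), $|u|_\infty$ is finite, and hence so is $|Au|_\infty$. In particular $u^n$ converges strongly. Passing to the limit in (10), with the help of the continuity of $A^{-1}$, shows that the limit solves (1). The averages $v^n$ have the same limit.

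From (18) and the Cauchy–Schwarz inequality,

$$\int qy\|\hat u\|^2\le\Big(\frac{20\|r\|_*}{\rho(\varkappa-\mu)}\Big)^2\int qy^3.$$

By (15), it follows that

$$\int y^3\|\hat u\|^2\le\Big(\frac{40\|r\|_*}{\rho(\varkappa-\mu)}\Big)^2\int y^3.$$

On the other hand, $\hat v=\tau^2\varphi^{-2}\hat u$ and

$$u-v^n=\sum_{k>n}(v^k-v^{k-1})=\rho^{n+1}\int\bar\zeta^{\,n+1}\,\bar\varphi^{-1}\,\hat v.$$

Therefore

$$\|u-v^n\|\le\frac{\rho^{n+1}}{\tau}\int y^3\|\hat u\|\le\frac{40\rho^n\|r\|_*}{\tau(\varkappa-\mu)}\int y^3.$$

Since $\int y^3\le2\int y^2=2\tau$, we obtain (16).

Finally, let $\theta=0$. Conditions (2) remain true with $\varkappa'<M$ in place of $\varkappa=M$. For $\tau'<\tau$ the inequality $m+\mu\le M$ is strict, so it persists for $\varkappa'$ close to $M$. For fixed $n$, the element $v^n$ depends continuously on $(\varkappa',\tau')$. Letting $\varkappa'\to M$ and then $\tau'\to\tau$ gives (16). Convergence of $u^n$ follows from $\tau^2u^n=v^n-2\rho^2v^{n-1}+\rho^4v^{n-2}$. The theorem is proved.

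For fixed $M,\sigma,\varkappa$, let $n(\delta)$ be the least $n$ such that every problem (1), (2) with Hilbert $V$, and every $u^0$, admit an $n$-attainable $v$ with $\|u-v\|\le\delta\varkappa^{-1}\|r\|_*$.

**Corollary.** *If $T\ge2$ and $0<\delta\le1/81$, then*

$$\tfrac15\,T\log\delta^{-1}\le n(\delta)\le5\,T\log\delta^{-1}.$$

*For $\varkappa=M$ the same bounds hold in the subclass of monotone $B$.*

PROOF. For $T\ge2$ we have $\rho_*\ge1/3$ and $\log\rho_*^{-1}\le(2\log3)/T$. Theorem 1 gives $\rho_*^{n(\delta)}\le9\delta\le\sqrt\delta$, and the lower bound follows.

For the upper bound use (10) with $j=0$ and $\tau=1/T$. Solve each step approximately by iteration (3) with $B=0$, which costs no evaluations of $B$. The element $v^n$ depends continuously on the errors of these $n$ solves. So sufficiently many inner iterations give an $n$-attainable element satisfying (16) with $81$ in place of $80$. It remains to take $n=\lceil2T\log(81/\delta)\rceil$. The corollary is proved.

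REMARK 2. Inner iterations can be avoided. Take $j=1$ and

$$\tau^{-1}=3\max\Big\{T,\ \frac{c^2(M+\sigma)}{\varepsilon M\varkappa}\Big\}.$$

Then $\mu\le c^2\tau/\varepsilon\le M\varkappa/(3M+3\sigma)$. Since $\Phi(1/3)\ge1/3$, we also have

$$\Phi(\tau)\ge\Phi(1/T)+T^{-\theta}\Phi(1/3)\ge\frac{\sigma+\varkappa/3}{M},$$

whence $M-m\ge M\varkappa/(3\sigma+\varkappa)\ge\mu$. Theorem 2 gives $\|u-v^n\|\le120\varkappa^{-1}(1-\tau)^{n/2}\|r\|_*$. Thus the penalty adds a term to the number of steps and does not multiply $T$.

REMARK 3. In the setting of [1], where $\varkappa=M-\sigma$, we have $\theta=1$, $T=M/\varkappa$, and $h_1=1$. Then (10) with $j=1$ is iteration (3) with a modified right-hand side. By (5), the superlinear convergence mentioned in [1, Remark 4] cannot hold uniformly over the class, either for (3) or for any method built from the same operations.

The proof of Theorem 2 uses the Hilbert structure of $V$. In general spaces a weaker bound follows by continuation in a parameter, in the manner of Gaponenko [6].

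**Theorem 3.** *Let $V$ be any reflexive Banach space as above and let* (2) *hold. For every $u^0\in V$, an element whose residual in* (1) *has norm at most $\|r\|_*/4$ is attainable with at most $4T^{3.5}$ evaluations of $B$.*

PROOF. For $0\le t\le1$ the operator $A_t=A+tB+\varepsilon^{-1}\beta$ is strongly monotone with constant $M_t=M-t(M-\varkappa)$. Put $t_0=0$ and $t_{k+1}=\min\{1,\ t_k+M_{t_k}/(5\sigma)\}$. We show by induction that, for any $f'\in V^*$ and $v\in V$, the norm of $f'-A_{t_k}v$ can be divided by $4$ with $2^{k+1}-2$ evaluations of $B$.

For $k=0$ use (3) with $B=0$. Its residuals $\varepsilon^{-1}(Pu^{n+1}-Pu^n)$ tend to zero.

For the inductive step put $d=t_{k+1}-t_k$ and $R=\|f'-A_{t_{k+1}}v\|_*$. Apply the procedure of level $k$ to $v$ and the right-hand side $f'-dBv$. The initial residual has norm $R$, so the result $v'$ satisfies $\|v'-v\|\le5R/(4M_{t_k})$. Hence

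$$\|f'-A_{t_{k+1}}v'\|_*\le R/4+d\sigma\|v'-v\|\le R/2.$$

Doing this twice completes the induction.

Each step that does not end at $1$ increases $\sigma\int_0^tM_s^{-1}ds$ by at least $1/5$, while

$$\sigma\int_0^1M_s^{-1}ds=\frac{\theta}{\sin\alpha}\log T\le\log T.$$

So $t_k=1$ for some $k\le1+5\log T$, and $2^{k+1}\le4T^{5\log2}\le4T^{3.5}$. The theorem is proved.

REMARK 4. Over all reflexive spaces, the worst-case cost per digit thus lies between constant multiples of $T$ and $T^{3.5}$ when $T\ge2$. We do not know the exact power of $T$ in that generality.

Several of the tools used above are classical. Conformal mapping determines the optimal asymptotic rate of semiiterative methods for a linear system with a given spectral set [7]. The adaptive choice of directions in Theorem 1(b) follows Nemirovsky [8], and the use of Brouwer's theorem in Theorem 1(a) is a standard device for inverse eigenvalue problems. Lemma 3 gives a multiplier of Zames–Falb type [9] with exponential weights (cf. [10]), and the passage from (19) to (20) is the homotopy argument of [11]. What appears to be new is the value (4) of the complexity, its validity in every compact Hilbert triple when arbitrary shifts of $A$ are allowed, and the nonlinear method (10) that attains it.
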